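# Sharp Convergence Rates of Conflict-Averse Gradient Descent for Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Averse Gradient descent (CAGrad) chooses its update in a ball of relative radius $c$ around the average task gradient. Its convergence theorem gives a rate for $c<1$ that blows up as $c\to1$, and for $c\ge1$ it describes only the fixed points. Later rates for $c\ge 1$ require a rescaled update. In this paper, we determine the worst-case complexity of the unmodified algorithm for every $c$. For $0\le c\le1$, one constant step size reaches an $\varepsilon$-Pareto-stationary point in $O(\varepsilon^{-2})$ iterations, uniformly in $c$ and in the number of tasks. For $c>1$ the complexity is $\Theta(\varepsilon^{-3})$, and no step size schedule fixed in advance does better. For constant steps we find the exact leading constant of this complexity and the exact accuracy floor. If one schedule must serve all horizons, the best rate for $c>1$ slows from $T^{-1/3}$ to $(\log^\sigma T/T)^{1/4}$, which is attainable if and only if $\sigma>1$. The upper bounds need smoothness of the average loss only. The lower bounds hold for two smooth tasks in at most two dimensions.

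## 1 Introduction

In multi-task learning, a step that lowers the average loss may raise the loss of an individual task. CAGrad, proposed by Liu et al. [1], addresses this by maximizing the smallest first-order improvement among the tasks, subject to staying near the average gradient. A parameter $c$ sets the size of the allowed deviation. The value $c=0$ gives gradient descent, and as $c\to\infty$ the direction approaches that of the multiple gradient descent algorithm (MGDA) [4].

However, the convergence theory covers only part of this range. The bound of [1] contains the factor $1/(1-c^2)$, so it weakens as the method becomes more conflict-averse and gives nothing at $c=1$. Its proof uses only the feasibility of the update, and would apply equally to the worst point of the ball.

We use the optimality of the update as well. This removes the dependence on $c$ from the rate of Pareto stationarity on all of $[0,1]$, and it gives rates for $c>1$. We then prove matching lower bounds against every schedule fixed in advance. Table 1 summarizes the results.

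| Radius | Target | Earlier guarantee [1, 3] | This paper |
|---|---|---|---|
| $c<1$ | small average gradient | $O(N^2/(1-c))$ | $\Theta(N^2/(1-c))$ |
| $c<1$ | Pareto stationarity | $O(N^2/(1-c))$ | $\Theta(N^2)$ |
| $c=1$ | Pareto stationarity | fixed points only | $\Theta(N^2)$ |
| $c>1$ | Pareto stationarity | fixed points only | $\Theta\Big(N^2+\sqrt{\tfrac{c-1}{c+1}}\,N^3\Big)$ |

*Table 1: Iterations needed for accuracy $\varepsilon$ with the best step sizes fixed in advance. Here $N=\sqrt{2H\Delta}/\varepsilon\ge10$, where $H$ is the smoothness constant and $\Delta$ the initial gap. All hidden constants are absolute.*

## 2 Background

We first fix the setting, and then state the guarantees that we improve.

### 2.1 Multi-task Learning and CAGrad

Let $L_1,\dots,L_K$ be differentiable losses on $\mathbb R^m$, with average $L_0$. Write $g_i=\nabla L_i(\theta)$ for $0\le i\le K$, and $g_w=\sum_{i=1}^K w_ig_i$ for $w$ in the probability simplex $\mathcal W$. Given step sizes $\alpha_t>0$, CAGrad sets $\theta_{t+1}=\theta_t-\alpha_td_t$, where $d_t$ is any solution at $\theta_t$ of

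$$\max_{d\in\mathbb R^m}\ \min_{i\in[K]}\langle g_i,d\rangle\quad\text{s.t.}\quad\|d-g_0\|\le c\|g_0\|. \tag{1}$$

**Assumption 2.1.** The gradient $\nabla L_0$ is $H$-Lipschitz, and $L_0(\theta_0)-\inf L_0\le\Delta$, where $H,\Delta>0$.

A *problem* is a family of losses with an initial point satisfying Assumption 2.1. Throughout,

$$B=\sqrt{2H\Delta},\qquad \kappa=\sqrt{\frac{\max\{c-1,0\}}{c+1}}.$$

**Definition 2.2 (Pareto stationarity).** Let $\gamma(\theta)=\min_{w\in\mathcal W}\|g_w\|$, which vanishes exactly at Pareto-stationary points. We write $\gamma_t=\gamma(\theta_t)$. For a target accuracy $\varepsilon>0$, we set $\tau_\varepsilon=\inf\{t\ge0:\gamma_t<\varepsilon\}$ and $N=B/\varepsilon$.

Note that $\gamma\le\|g_0\|$.

### 2.2 Prior Guarantees and Their Limits

Theorem 3.2 of [1] assumes that every task gradient is $H$-Lipschitz and uses a constant step $\alpha\le1/H$. For $c\ge1$ it shows that fixed points are Pareto stationary. For $c<1$ it gives

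$$\sum_{t\ge0}\|\nabla L_0(\theta_t)\|^2\le\frac{2\Delta}{\alpha(1-c^2)}. \tag{2}$$

Chen et al. [3, Thm. 3.1] bound $\min_{t<T}\gamma_t^2$ for a weighted and clipped variant, again with the factor $1/(1-c^2)$.

The closest result is that of Hu, Ho and Yu [2, Thm. 2 and App. A.1.8], who obtain $\min_{t\le T}\gamma_t=O(T^{-1/2})$ for $c\ge1$. Their theorem requires the update to lie in the convex hull of the gradients. It therefore applies after $d_t$ is divided by a factor that depends on the iterate and need not be bounded. We show that this rescaling is unnecessary at $c=1$, and that for $c>1$ no schedule fixed in advance can replace it.

## 3 Main Results

Sec. 3.1 gives the geometric lemma behind the upper bounds. Sec. 3.2 treats constant step sizes, Sec. 3.3 treats general schedules, and Sec. 3.4 treats practical variants. The proofs are in the appendices.

### 3.1 The Conflict-Averse Direction

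**Lemma 3.1.** *Let $c\ge0$, let $d$ solve (1), and put $p=\langle g_0,d\rangle$. Then:*

1) *$\|d\|^2\le2p+(c^2-1)\|g_0\|^2$. If $c\le1$, also $\|d\|^2\le(1+c)p$.*

2) *$\|d\|\ge\gamma$ and $p\ge\gamma\|d\|$.*

3) *If $c\ge1$, then $\|d\|\ge(1+c)\gamma$.*

**Remark.** By part 2, the average loss falls at rate at least $\gamma$ per unit of distance along $-d$, for every $c$. What changes at $c=1$ is the length of the update. For $c\le1$, the second-order error $\|d\|^2$ is controlled by the first-order gain $p$. For $c>1$, the update can stay long while $\gamma$ tends to zero, so the iterates overshoot.

### 3.2 Convergence Analysis

**Theorem 3.2 (Convergence of CAGrad for every radius).** *Let Assumption 2.1 hold. Run CAGrad with a constant step size $\alpha$, and put $a=\alpha H$ and $b=(1+c)a$. Suppose $0<b<2$.*

1) *If $0\le c<1$, then with $q=|1-a|+ac<1$,*
$$\sum_{t\ge0}\|\nabla L_0(\theta_t)\|^2\le\frac{B^2}{1-q^2}.$$

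2) *If $0\le c\le1$, then $\gamma_t\to0$ and*
$$\sum_{t\ge0}\gamma_t^2\le\frac{B^2}{\min\{a(2-a),\ b(2-b)\}}.$$

3) *If $c>1$, then with $\eta=\frac a2\sqrt{\frac{c^2-1}{1-a}}<1$, for every $T\ge1$,*
$$\min_{t<T}\gamma_t^2\le\eta^2B^2+\frac{B^2}{b(2-b)\,T}.$$

4) *If $c>1$, $N\ge1$ and $a=2\big/\big(2+c+\sqrt{1+(c^2-1)N^2}\big)$, then*
$$\tau_\varepsilon\le N^2+\frac\kappa4N^3 .$$

Part 1 contains (2), because $1-q^2\ge a(1-c^2)$ when $a\le1$. It follows from the classical argument for relatively inexact gradients [6]. The new guarantees are parts 2–4. For example, the single step size $\alpha=2/(3H)$ gives

$$\sum_{t\ge0}\gamma_t^2\le\tfrac98B^2\qquad\text{for every }c\in[0,1]\text{ and every }K.$$

This is within a factor $9/8$ of the standard bound $B^2$ for gradient descent on one task.

The next theorem shows that the step size range, the floor $\eta B$ and the leading constant $\kappa/4$ are exact.

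**Theorem 3.3 (Sharpness for constant steps).** *Fix $c\ge0$ and a constant step size $\alpha>0$. In each case below, some problem with convex tasks has the stated behavior.*

1) *If $b\ge2$: $\gamma_t\ge B$ for all $t$.*

2) *If $b<2$ and $c<1$: Theorem 3.2(1) holds with equality.*

3) *If $b<2$ and $c>1$: $\gamma_t=\eta B$ for all $t$.*

4) *If $c>1$ and $N\ge1$: $\tau_\varepsilon\ge\frac\kappa4(N^3-N)$.*

All hard problems in this paper have two tasks and dimension at most two. Each of their tasks is bounded below and has an $H$-Lipschitz gradient. The lower bounds therefore hold under the stronger assumptions of [1] as well.

### 3.3 General Step Size Schedules

A schedule could decay, cycle, or take occasional long steps. None of these improves the order of the complexity.

**Theorem 3.4 (Lower bounds for all schedules).** *Let $c\ge0$ and $N\ge10$. Fix any positive sequence $(\alpha_t)$, which may depend on $c,H,\Delta,\varepsilon$.*

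1) *Some problem has $\tau_\varepsilon>(N^2+\kappa N^3)/240$.*

2) *If $c<1$, some problem has $\|\nabla L_0(\theta_t)\|=\varepsilon$ for all $t\le N^2/(4(1-c^2))$.*

Theorems 3.2 and 3.4 together give Table 1. For fixed $c>1$, the best guarantee at a known horizon $T$ is thus of order $T^{-1/3}$. The step size that attains it depends on $T$, and we now show that this dependence is necessary. For an infinite schedule, let $\mathcal E_T$ be the supremum of $\min_{t<T}\gamma_t$ over all problems and runs with the given $H$ and $\Delta$.

**Theorem 3.5 (Unknown horizon).** *Let $c>1$.*

1) *For any $\sigma>1$, the schedule defined by $(1+c)H\alpha_t=\big((t+3)\log^\sigma(t+3)\big)^{-1/2}$ satisfies*
$$\mathcal E_T=O\big(B\,(\log^\sigma T/T)^{1/4}\big).$$

2) *Every positive infinite schedule satisfies*
$$\limsup_{T\to\infty}\ (T/\log T)^{1/4}\,\mathcal E_T=\infty .$$

### 3.4 Practical Variants

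**Task subsampling and weights.** CAGrad-Fast [1] solves (1) for a smaller family of vectors. These lie in the convex hull of the task gradients, and their own hull contains $g_0$. The proof of Lemma 3.1 uses only that $g_0$ lies in the hull, and shrinking the hull can only increase its minimum norm. Hence all our upper bounds hold for CAGrad-Fast, for any choice of subsets, with $\gamma$ still measured on all $K$ tasks. For the same reason, $L_0$ may be any fixed convex combination of the tasks.

**Rescaled updates.** The lower bounds concern step sizes fixed before the run. When $\gamma>0$, Appendix A.1 shows that $d=g_0+\lambda g_w$ for some $\lambda\ge0$, and that

$$\|d\|\ge(1+\lambda)\gamma,\qquad \|d\|^2\le(1+\lambda)p. \tag{3}$$

By (3) and the descent inequality (4) below, the step $\alpha=1/(H(1+\lambda))$ lowers $L_0$ by at least $\gamma^2/(2H)$. If we stop when $\gamma_t=0$, this gives $\sum_t\gamma_t^2\le B^2$ for every $c\ge0$. This is the rescaling used in [2]. In our notation, the bound of [2, Thm. 2] reads $\min_{t\le T}\gamma_t^2\le K^2B^2/T$ and applies for $c\ge1$.

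## 4 Related Work

**Gradient Manipulation.** MGDA [4] attains the rate $O(T^{-1/2})$ for Pareto stationarity [5]. Hu, Ho and Yu [2] derive such rates for many aggregation rules from an alignment condition. Lemma 3.1(2) says that CAGrad satisfies a condition of their form with respect to $L_0$, even when its update conflicts with some task. Stochastic gradients cause a separate failure through bias [14]. All gradients in this paper are exact.

**Inexact Gradient Methods.** For $c<1$, the constraint in (1) is the relative error model of Polyak [6], whose worst-case behavior is studied in [7, 8]. That model allows $d=0$ when $c\ge1$, so it gives no rate there.

**Lower Bounds and Schedules.** Building a hard function by interpolation along a prescribed trajectory is a known technique [9, 10, 11]. The piecewise quadratic $f$ in Appendix B.1 is of this kind. We add a second coordinate, in which the tasks conflict, and use it to control the length of the update while keeping $\gamma$ fixed. A gap between known and unknown horizons was shown for convex gradient descent in [12]. The product-and-telescope step in Theorem 3.5(1) is the argument of Robbins and Siegmund [13].

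## 5 Worst-Case Examples

We use explicit two-task problems to answer two questions.

**Question (1)** Are the step size range, the floor and the leading constant in Theorem 3.2 exact? (yes)

**Question (2)** For $c<1$, must the limit from almost every initial point be a local minimum of $L_0$? (no)

### 5.1 Two Opposed Tasks

**Lemma 5.1.** *In $\mathbb R^2$, let $g_0=(\xi,h)$ with $\xi\ne0$, and let $g_{1,2}=g_0\pm(0,M)$. Suppose that $h=0$ or $c^2\xi^2+(c^2-1)h^2>0$, and put $r=\sqrt{c^2\xi^2+(c^2-1)h^2}$. For all sufficiently large $M$, we have $\gamma=|\xi|$, and the unique solution of (1) is*
$$d=\big(\operatorname{sgn}(\xi)(|\xi|+r),\ 0\big).$$

*Proof.* If $M\ge|h|$, the segment $[g_1,g_2]$ contains $(\xi,0)$, so $\gamma=|\xi|$. If $r=0$, then $h=c=0$ and the ball is the single point $d$.

Otherwise $\bar g=(\xi,-h|\xi|/r)$ lies on the segment for large $M$. We have $d-g_0=(r/|\xi|)\bar g$ and $\|d-g_0\|^2=r^2+h^2=c^2\|g_0\|^2$. Thus $d$ uniquely maximizes $\langle\bar g,\cdot\rangle$ on the ball. Every other feasible $d'$ satisfies
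$$\min_i\langle g_i,d'\rangle\le\langle\bar g,d'\rangle<\langle\bar g,d\rangle=\min_i\langle g_i,d\rangle.\qquad\square$$

### 5.2 Proof of Theorem 3.3

*Part 1.* Take $L_1=L_2=Hx^2/2$ and $x_0=B/H$. Identical tasks give $d=(1+c)g_0$. Hence $x_{t+1}=(1-b)x_t$, and $\gamma_t\ge B$ when $b\ge2$.

*Part 2.* Keep $x_0$ and take $L_{1,2}=Hx^2/2\pm Mx$ with $M>B$. While $|g_0|\le B$, the objective of (1) equals $(|g_0|-M)|d|$ on the ball, so $d=(1-c)g_0$. Thus $x_{t+1}=(1-(1-c)a)x_t$. Since $q=\max_\pm|1-(1\pm c)a|$, either this problem or the one in part 1 has $|\nabla L_0(x_t)|=q^tB$. Summing the squares gives equality.

*Part 3.* Take $L_{1,2}=\frac H2(x^2+z^2)\pm Mz$ with $M$ large, and start from $\frac BH(\eta,\sqrt{1-\eta^2})$. The initial gap is $\Delta$. The definition of $\eta$ gives $\sqrt{\eta^2+c^2-1}=\eta(2-a)/a$. By Lemma 5.1, the step leaves $z$ unchanged and has length
$$\alpha B\big(\eta+\sqrt{\eta^2+c^2-1}\big)=2\eta B/H=2|x_0|.$$
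So $x_{t+1}=-x_t$ and $\gamma_t=\eta B$ for all $t$.

*Part 4.* If $b\ge2$, or if $b<2$ and $\eta\ge1/N$, then part 1 or part 3 gives $\tau_\varepsilon=\infty$. Otherwise $\kappa b/2\le\eta<1/N$.

Let both tasks be the Huber function, equal to $Hx^2/2$ for $|x|\le\varepsilon/H$ and to $\varepsilon|x|-\varepsilon^2/(2H)$ elsewhere. Start from $x_0=(N^2+1)\varepsilon/(2H)$, where the value is $\Delta$. While $x_t\ge\varepsilon/H$, we have $\gamma_t=\varepsilon$ and $x_{t+1}=x_t-b\varepsilon/H$. Hence
$$\tau_\varepsilon\ge\frac{N^2-1}{2b}\ge\frac\kappa4(N^3-N).\qquad\square$$

### 5.3 Convergence to a Saddle

The discussion in [1] describes the limit for $c<1$ as a minimum of the average loss, whereas (2) concerns stationarity. Random initialization does not close this gap.

**Proposition 5.2.** *Let $0<c<1$. There are two tasks on $\mathbb R^2$, bounded below and with $H$-Lipschitz gradients, and a nonempty open set $U$, such that CAGrad with any constant step $\alpha\le1/H$ converges from every point of $U$ to a strict saddle of $L_0$.*

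*Proof.* Put $\mu=H/4$, $k=4/c$ and $\omega=\mu(1-c)/(2k)$. Let $u(z)=-z^2/2$ for $|z|\le1$, and $u(z)=(|z|-2)^2/2-1$ otherwise. Define
$$L_0=\mu\big(x^2/2+u(z)\big),\qquad L_1=\omega(x^2+kz^2)/2,\qquad L_2=2L_0-L_1 .$$
Both tasks are bounded below, and their gradients have Lipschitz constant at most $5\mu/2<H$. Let $U=\{0<x<1,\ |z|<x/(2k)\}$.

On $U$ we have $0<\|g_1\|\le(1-c)\|g_0\|/2$. The unique maximizer of $\langle g_1,\cdot\rangle$ on the ball is $d=g_0+c\|g_0\|g_1/\|g_1\|$. It satisfies $\langle g_1,d\rangle\le(1-c)\|g_0\|^2\le\langle g_0,d\rangle$, and so $\langle g_2,d\rangle\ge\langle g_1,d\rangle$. Hence $d$ is the unique solution of (1). Explicitly,
$$d=\mu\big((1+\rho)x,\ (k\rho-1)z\big),\qquad\rho=c\sqrt{\frac{x^2+z^2}{x^2+k^2z^2}}\in[3c/4,\,c].$$
Now $1\le1+\rho\le2\le k\rho-1\le3$ and $\alpha\mu\le1/4$. Each step therefore multiplies $x$ by a factor in $(0,1-\alpha\mu]$ and does not increase $|z|/x$. The iterates stay in $U$ and converge to the origin, where $\nabla^2L_0=\operatorname{diag}(\mu,-\mu)$. $\square$

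## 6 Conclusion

With step sizes fixed in advance, CAGrad has a transition at $c=1$. Up to and including this value, conflict aversion costs only a constant factor in the rate of Pareto stationarity. Beyond it, the optimal rate exponent drops from $1/2$ to $1/3$ for a known horizon, and to $1/4$ for an unknown one. Our lower bounds for non-constant schedules use nonconvex tasks. Whether such schedules can do better on convex tasks is left open.

## A Convergence Details

We use two standard consequences of Assumption 2.1. With $a=\alpha H$ and $p=\langle g_0,d\rangle$,

$$L_0(\theta)-L_0(\theta-\alpha d)\ge\alpha\Big(p-\frac a2\|d\|^2\Big), \tag{4}$$

$$\|g_0\|^2\le2H\big(L_0(\theta)-\inf L_0\big). \tag{5}$$

### A.1 Proof of Lemma 3.1

Write $G=\|g_0\|$ and $v=\min_i\langle g_i,d\rangle$. Since $g_0$ is in the convex hull of the task gradients, $v\le p$.

*Part 1.* The first inequality is the squared constraint. If $c\le1$, we combine it with $\|d\|\le(1+c)G$ to get
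$$2p\ge\|d\|^2+(1-c^2)G^2\ge\frac{2}{1+c}\|d\|^2.$$

*Part 2.* If $\gamma=0$, we only need $p\ge0$. For $c\le1$ this follows from part 1. For $c\ge1$ the zero vector is feasible, so $p\ge v\ge0$.

Suppose $\gamma>0$. By the minimax theorem, there is $w\in\mathcal W$ for which the maximum of $\langle g_w,\cdot\rangle$ on the ball equals $v$. Since $\langle g_w,d\rangle\ge v$, the vector $d$ attains this maximum. As $g_w\ne0$, it follows that $d=g_0+\lambda g_w$ with $\lambda=cG/\|g_w\|$, which is the formula of [1].

The vector $d/(1+\lambda)$ lies in the hull, so $\|d\|\ge(1+\lambda)\gamma$. Also $\|d\|^2=p+\lambda v\le(1+\lambda)p$. These are the inequalities (3), and they give
$$p\ge\frac{\|d\|^2}{1+\lambda}\ge\gamma\|d\|.$$

*Part 3.* We may assume $\gamma>0$. Let $u$ be the minimum-norm point of the hull. Then $\|u\|=\gamma$, and $\langle u,g\rangle\ge\gamma^2$ for every $g$ in the hull. Since $c\ge1$ and $\gamma\le G$,
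$$\|(1+c)u-g_0\|^2\le(c^2-1)\gamma^2+G^2\le c^2G^2 .$$
So $(1+c)u$ is feasible, which gives $(1+c)\gamma^2\le v\le\langle u,d\rangle\le\gamma\|d\|$. $\square$

### A.2 Proof of Theorem 3.2

*Part 1.* The right side of (4) equals $(\|g_0\|^2-\|g_0-ad\|^2)/(2H)$. The constraint gives $\|g_0-ad\|\le q\|g_0\|$. Summing over $t$ proves the claim.

*Part 2.* Put $D=\|d\|$, so that $D\ge\gamma$. If $D\le(1+c)\gamma$, then Lemma 3.1(2) and concavity in $D$ give
$$p-\frac a2D^2\ge\gamma D-\frac a2D^2\ge\gamma^2\min\Big\{1-\frac a2,\ (1+c)\Big(1-\frac b2\Big)\Big\}.$$
If $D\ge(1+c)\gamma$, then Lemma 3.1(1) gives
$$p-\frac a2D^2\ge\frac{1-b/2}{1+c}D^2\ge(1+c)\Big(1-\frac b2\Big)\gamma^2 .$$
In both cases, $L_0$ decreases by at least $\min\{a(2-a),b(2-b)\}\,\gamma^2/(2H)$. Summing over $t$ proves the claim.

*A descent estimate for $c>1$.* Here $a<1$, and $b<2$ is equivalent to $\eta<1$. For $0<\varepsilon\le B$, define
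$$s_-=(1+c)\varepsilon,\qquad s_+=\varepsilon+\sqrt{\varepsilon^2+(c^2-1)B^2},\qquad\phi(s)=\varepsilon s-\frac a2s^2 .$$
Then $s_-\le s_+$ and $s_+^2=2\varepsilon s_++(c^2-1)B^2$. Put $\delta=\alpha\min\{\phi(s_-),\phi(s_+)\}$.

Consider a point with $\gamma\ge\varepsilon$ and $\|g_0\|\le B$. By Lemma 3.1(3), $D\ge s_-$. If $D\le s_+$, then Lemma 3.1(2) and the concavity of $\phi$ give $p-\frac a2D^2\ge\phi(D)\ge\delta/\alpha$. If $D\ge s_+$, then Lemma 3.1(1) gives
$$p-\frac a2D^2\ge\frac{(1-a)D^2-(c^2-1)B^2}{2}\ge\frac{(1-a)s_+^2-(c^2-1)B^2}{2}=\phi(s_+).$$
So the step from such a point lowers $L_0$ by at least $\delta$. By (5), the bound $\|g_0\|\le B$ holds as long as $L_0\le L_0(\theta_0)$. Induction on $t$ yields

$$\delta>0\ \text{ and }\ \min_{t<T}\gamma_t\ge\varepsilon\quad\Longrightarrow\quad T\delta\le\Delta. \tag{6}$$

*Part 3.* Take $\varepsilon=\min_{t<T}\gamma_t\le B$ and $y=\varepsilon^2/B^2$. We may assume $y>\eta^2$. Put $A=(1+c)(1-b/2)$. Then $\phi(s_-)=A\varepsilon^2$ and $\phi(s_+)=B^2\chi(y)$, where
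$$\chi(y)=(1-a)\Big(y+\sqrt{y(y+c^2-1)}\Big)-\frac a2(c^2-1).$$
The function $\chi$ is concave, with $\chi(\eta^2)=0$ and $\chi(1)=A$. Hence $\chi(y)\ge A(y-\eta^2)$ on $[\eta^2,1]$. It follows that
$$\delta\ge\frac{b(2-b)}{2H}\big(\varepsilon^2-\eta^2B^2\big)>0,$$
and (6) proves the claim.

*Part 4.* The prescribed step is $a=2\varepsilon/(s_-+s_+)$. It satisfies $b\le1$ and $\phi(s_\pm)=\frac a2s_-s_+$. Put $R=s_+/s_-$, so that $1\le R\le\frac2{1+c}+\kappa N\le1+\kappa N$. By (6),
$$\tau_\varepsilon\le\frac{B^2}{a^2s_-s_+}=\frac{N^2}4\Big(R+2+\frac1R\Big)\le N^2+\frac\kappa4N^3.\qquad\square$$

### A.3 Proof of Theorem 3.5(1)

Put $a_t=H\alpha_t\le1/2$, $b_t=(1+c)a_t$ and $\Delta_t=L_0(\theta_t)-\inf L_0$. Lemma 3.1(2) and (3) give $p_t\ge(1+c)\gamma_t^2$. By (4), Lemma 3.1(1) and (5),
$$\Delta_{t+1}\le\Delta_t-\alpha_t(1-a_t)p_t+\frac{\alpha_ta_t}2(c^2-1)\|\nabla L_0(\theta_t)\|^2\le(1+\kappa^2b_t^2)\Delta_t-\frac{b_t\gamma_t^2}{2H}.$$
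Dividing by $\prod_{j\le t}(1+\kappa^2b_j^2)$ and telescoping gives
$$\sum_{t<T}b_t\gamma_t^2\le B^2\exp\Big(\kappa^2\sum_{t<T}b_t^2\Big).$$
For $\sigma>1$ the series $\sum_tb_t^2$ converges. Since $\sum_{t<T}b_t\ge Tb_{T-1}$, the claim follows. $\square$

## B Lower Bound Details

Multiplying the losses, $\Delta$ and $\varepsilon$ by $3/H$, and the step sizes by $H/3$, changes neither the iterates nor $N$. We therefore assume $H=3$, so that $\Delta=B^2/6$.

### B.1 Realizing a Trajectory

**Lemma B.1.** *Fix $\varepsilon>0$, step sizes $\alpha_t>0$, and numbers $h_0,\dots,h_T\ge0$. Suppose that each $h_t$ is zero or satisfies $c^2\varepsilon^2+(c^2-1)h_t^2>0$. Define*
$$s(h)=\varepsilon+\sqrt{c^2\varepsilon^2+(c^2-1)h^2},\qquad\ell_t=\alpha_ts(h_t),\qquad f_t=\sum_{j<t}\Big(\frac{\ell_j^2}2-\varepsilon\ell_j\Big).$$
*Assume that*

$$|h_{t+1}-h_t|\le\ell_t\quad(t<T),\qquad\qquad(h_t+\varepsilon)^2-f_t\le\Delta\quad(t\le T). \tag{7}$$

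*Then there is a problem with two tasks on $\mathbb R^2$, each bounded below and with a $3$-Lipschitz gradient, on which $\gamma_t=\varepsilon$ and $\|\nabla L_0(\theta_t)\|^2=\varepsilon^2+h_t^2$ for all $t\le T$.*

*Proof.* Let $x_t=\sum_{j<t}\ell_j$. Let $h(\cdot)$ be the piecewise linear function with $h(x_t)=h_t$, extended by constants outside $[0,x_T]$. It is $1$-Lipschitz by (7). Define $f$ by $f(0)=0$ and
$$f'(x)=\begin{cases}-\varepsilon,&x\le0,\\-\varepsilon+2\operatorname{dist}(x,\{x_0,\dots,x_T\}),&x\ge0.\end{cases}$$
Then $f'$ is $2$-Lipschitz, $f'(x_t)=-\varepsilon$ and $f(x_t)=f_t$. Set
$$L_0(x,z)=f(x)+z^2+\frac12\int_{x-z}^{x+z}h(u)\,du,\qquad L_{1,2}=L_0\pm Mz,\qquad\theta_0=(0,0).$$

*Smoothness.* The integral term has gradient $\frac12\big(h(x+z)-h(x-z),\ h(x+z)+h(x-z)\big)$. Under a displacement $(u,v)$, the squared change of this gradient is at most $\frac12\big((u+v)^2+(u-v)^2\big)=u^2+v^2$. The gradient of $f(x)+z^2$ is $2$-Lipschitz. So all three losses have $3$-Lipschitz gradients.

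*Trajectory.* We have $\nabla L_0(x_t,0)=(-\varepsilon,h_t)$. Choose $M$ large enough for Lemma 5.1 to apply at these finitely many points. The update at $(x_t,0)$ is then $d=(-s(h_t),0)$. By induction, $\theta_t=(x_t,0)$ and $\gamma_t=\varepsilon$ for $t\le T$.

*Initial gap.* The integral term is at least $zh(x)-z^2/2$. Hence $L_0\ge f-h^2/2$ and $L_{1,2}\ge f-(h+M)^2/2$. In particular both tasks are bounded below. Since $L_0(\theta_0)=0$, it remains to show that $h^2/2-f\le\Delta$ everywhere.

Let $x=x_t+y$, where either $t<T$ and $0\le y\le\ell_t/2$, or $t=T$ and $y\ge0$. Then
$$\frac{h(x)^2}2-f(x)\le\frac{(h_t+y)^2}2+\varepsilon y-y^2-f_t\le\frac{h_t^2+(h_t+\varepsilon)^2}2-f_t\le\Delta .$$
On the right half of $[x_t,x_{t+1}]$, $h$ is affine and $f$ is concave. So $h^2/2-f$ is convex there, and both of its endpoint values were just bounded by $\Delta$. For $x<0$, it is at most $h_0^2/2\le\Delta$. $\square$

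We will bound the increments of $f_t$ with the following inequalities, each obtained by completing a square:

$$\frac{\ell^2}2-\varepsilon\ell\ \ge\ \max\Big\{-\frac{\varepsilon^2}2,\ \ \varepsilon(\ell-2\varepsilon),\ \ \frac{\ell^2}4-\varepsilon^2\Big\}. \tag{8}$$

### B.2 Proof of Theorem 3.4

*Part 1.* Let $T=\lfloor(N^2+\kappa N^3)/240\rfloor$, and recall that $\varepsilon\le B/10$. By Lemma B.1, it suffices to find $h_0,\dots,h_T$ satisfying (7). If $c\le1$, take $h_t=0$. By (8), $\varepsilon^2-f_t\le\varepsilon^2(1+T/2)\le B^2/6$, as required.

Now let $c>1$. We keep the updates short during an initial period in which the step sizes are small on average. After that we make them long, so that overshooting cancels their progress.

Put $\bar h=B/5$ and $\bar s=s(\bar h)$. Then

$$\bar s\ge(1+c)\max\{\varepsilon,\kappa\bar h\}\ge\frac{(1+c)\,\varepsilon\,(1+\kappa N)}6. \tag{9}$$

Choose $n\in\{0,\dots,T\}$ to minimize $P_t=\sum_{j<t}(\alpha_j\bar s-2\varepsilon)$. Since $P_n\le P_0=0$, we have $\sum_{t<n}\alpha_t\le2\varepsilon T/\bar s$.

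Set $h_t=\bar h$ for $n\le t\le T$, and define the earlier values backwards. If $\alpha_ts(0)\ge h_{t+1}$, put $h_t=0$. Otherwise, by continuity, choose $h_t\in(0,h_{t+1})$ with $h_t+\alpha_ts(h_t)=h_{t+1}$. Since $s(0)=(1+c)\varepsilon$, in both cases
$$0\le h_{t+1}-h_t\le\ell_t\le h_{t+1}-h_t+(1+c)\varepsilon\alpha_t\qquad(t<n).$$
This gives the first condition of (7). Summing and using (9) gives
$$\sum_{t<n}\ell_t\le\bar h+\frac{12\,\varepsilon T}{1+\kappa N}\le\bar h+\frac{\varepsilon N^2}{20}.$$
Thus $-f_t\le\varepsilon\bar h+B^2/20\le0.07B^2$ for $t\le n$. For $t\ge n$, (8) gives $f_t-f_n\ge\varepsilon(P_t-P_n)\ge0$, so the same bound holds. Finally, $(h_t+\varepsilon)^2\le0.09B^2$. The second condition of (7) follows from $0.16<1/6$.

*Part 2.* If $c=0$, put $c'=0$. Otherwise choose $c'\in[0,c)$ with $1-c'^2\le\frac87(1-c^2)$. Apply Lemma B.1 with $\varepsilon'=\sqrt{1-c'^2}\,\varepsilon$ in place of $\varepsilon$, with $h_t=c'\varepsilon$, and with $T=\lfloor N^2/(4(1-c^2))\rfloor$.

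The radicand in $s(h_t)$ equals $(c^2-c'^2)\varepsilon^2$. It is positive unless $c=0$, in which case $h_t=0$. By (8),
$$(h_t+\varepsilon')^2-f_t\le2\varepsilon^2+\frac{T\varepsilon'^2}2\le\frac{B^2}{50}+\frac{B^2}7<\frac{B^2}6 .$$
The resulting problem has $\|\nabla L_0(\theta_t)\|^2=\varepsilon'^2+c'^2\varepsilon^2=\varepsilon^2$ for all $t\le T$. $\square$

### B.3 Proof of Theorem 3.5(2)

Put $b_t=3(1+c)\alpha_t$ and $\beta_t=\min\{b_t,1\}$. Define
$$S_T=\sum_{t<T}\beta_t,\qquad Q_T=\sum_{t<T}\beta_t^2,\qquad\nu=\frac{\kappa^2}{288}>0.$$

**Step 1: early overshooting raises the loss.** We claim that for $4\le n\le T$,

$$\mathcal E_T^2\ge\frac{B^2}{36}\min\Big\{\frac1n,\ \frac{e^{\nu Q_n}}{S_T}\Big\}. \tag{10}$$

Let $\varepsilon^2$ be the right side of (10). With $\ell_t=\alpha_ts(h_t)$, define $h_0=B/6$ and
$$h_{t+1}=\begin{cases}\sqrt{h_t^2+\ell_t^2/16},&t<n,\\ \max\{h_t-\ell_t,\,0\},&n\le t<T.\end{cases}$$
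The first condition of (7) is immediate. For the second, note that $n\varepsilon^2\le h_0^2$, $\varepsilon\le h_0/2$ and $\Delta=6h_0^2$.

For $t\le n$, (8) gives
$$f_t\ge4(h_t^2-h_0^2)-n\varepsilon^2\ge4h_t^2-5h_0^2 .$$
Since $(h_t+\varepsilon)^2\le\frac94h_t^2$, the second condition holds for these $t$.

Next, $\ell_t\ge\alpha_t\sqrt{c^2-1}\,h_t\ge\kappa\beta_th_t/3$. Using $1+x\ge e^{x/2}$ on $[0,1]$, we obtain
$$h_n^2\ge h_0^2\prod_{t<n}\Big(1+\frac{\kappa^2\beta_t^2}{144}\Big)\ge h_0^2e^{\nu Q_n}\ge\varepsilon^2S_T .$$

The steps $j\ge n$ are of three kinds.

- Steps with $h_{j+1}>0$ have total length at most $h_n$. Together they lower $f$ by at most $\varepsilon h_n$.
- At most one step has $h_j>0=h_{j+1}$. It lowers $f$ by at most $\varepsilon^2/2$.
- A step with $h_j=0$ has $\ell_j=b_j\varepsilon/3$. It lowers $f$ by at most $\min\{\varepsilon\ell_j,\varepsilon^2/2\}\le\beta_j\varepsilon^2$.

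Therefore, for $n\le t\le T$,
$$f_n-f_t\le\varepsilon h_n+\frac{\varepsilon^2}2+\varepsilon^2S_T\le\frac{13}8h_n^2 .$$
It follows that
$$(h_t+\varepsilon)^2-f_t\le\Big(\frac94+\frac{13}8-4\Big)h_n^2+5h_0^2\le\Delta .$$
Lemma B.1 now proves (10).

**Step 2: no schedule serves all horizons.** Suppose, for a contradiction, that $\mathcal E_T^2=O(\sqrt{\log T/T})$. Apply (10) with $n=n(T)=\lfloor T^{1/3}\rfloor$. For large $T$ the minimum cannot be $1/n(T)$, since $1/n(T)$ decays more slowly than $\sqrt{\log T/T}$. So there are $C>0$ and $T_0\ge64$ such that

$$e^{2\nu Q_{n(T)}}\le C\,\frac{S_T^2\log T}T\qquad\text{for all }T\ge T_0. \tag{11}$$

By Cauchy–Schwarz, $S_T^2\le TQ_T$. Taking $T=n^3$ in (11) gives
$$2\nu Q_n\le\log Q_{n^3}+\log\log n+O(1).$$
Since $Q_{n^3}\le n^3$, we get $Q_n=O(\log n)$. Substituting this bound for $Q_{n^3}$ in the same inequality gives

$$Q_n=O(\log\log n). \tag{12}$$

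In the other direction, Hardy's inequality [15] states that $\sum_{T=1}^k(S_T/T)^2\le4Q_k$ for any nonnegative sequence $(\beta_t)$. Combined with (11), it gives
$$4C\,Q_k\ge\sum_{T=T_0}^k\frac{e^{2\nu Q_{n(T)}}}{T\log T}.$$
The numerators are at least $1$, so $Q_k\to\infty$. The numerators then tend to infinity themselves, so $Q_k/\log\log k\to\infty$. This contradicts (12). $\square$
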